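# Nearly tight sample size bounds for learning variable memory Markov chains through a noisy channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains with variable memory length can be learned from clean data in polynomial time. Angluin and Csűrös showed that they can also be learned through a known memoryless channel, at the price of a factor exponential in the memory length $\ell$. They asked for more efficient methods and for lower bounds on the sample size.

We answer both questions. Let $n$ bound the number of states, let $\epsilon$ be the permitted relative entropy per symbol, and put $K=4+\min\{\ell/\log n,\,1/\epsilon\}$. For every fixed invertible channel, $n^{O(\log K)}\epsilon^{-O(1)}$ noisy strings suffice. For every fixed symmetric channel with noise rate strictly between 0 and 1, $n^{\Omega(\log K/\log\log K)}$ strings are necessary once $K$ exceeds a constant. The lower bound uses no computational assumption. We also give an algorithm with running time $n^{O(\log^2K)}\epsilon^{-O(1)}$, which is polynomial for every fixed $\epsilon$, whatever the memory length.

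## 1 Introduction

In text, speech and biological sequences, the next symbol usually depends on a short stretch of the past and only occasionally on a long one. Probabilistic finite suffix automata (PFSA) describe such sources with few states, and Ron, Singer and Tishby [13] proved that they are learnable in polynomial time. Recorded sequences contain errors, however, and one would like to know how much additional data these errors cost.

Angluin and Csűrös [1] studied a PFSA whose output passes through a known memoryless channel. Their main results (Theorems 3.4 and 3.6 of [1]) give a sample size that is polynomial except for a factor $2^{\Theta(\ell)}$, which comes from inverting the channel on a whole window. In this paper we determine the factor that should take its place, up to a doubly logarithmic factor in its exponent. One may always assume $\ell\le n$, and the relevant parameter turns out to be

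$$K=4+\min\{\ell/\log n,\ 1/\epsilon\}.$$

For a fixed invertible symmetric channel with noise rate in $(0,1)$, constant confidence, and $K$ above a constant, we prove that the optimal sample size $N$ satisfies

$$n^{\Omega(\log K/\log\log K)}\ \le\ N\ \le\ n^{O(\log K)}\epsilon^{-O(1)}. \tag{1}$$

In particular, when $1/\epsilon$ is at most polynomial in $n$, a polynomial sample suffices if and only if $K$ is bounded. For $\ell=n$ and $\epsilon=1/n$ the optimal size is $2^{(\log n)^{2-o(1)}}$. The learner attaining the upper bound in (1) uses exhaustive search. For a learner that is also fast we obtain the exponent $O(\log^2K)$.

The closest later work concerns population recovery. Polyanskiy, Suresh and Wu [12] and De, O'Donnell and Servedio [4] showed that estimating the probabilities of an arbitrary distribution on long strings of length $L$ within $\alpha$, under bit-flip noise, takes $\exp(\Theta(L^{1/3}\log^{2/3}(1/\alpha)))$ samples. Sharan *et al.* [14] showed that a window of length $O(\log n/\epsilon)$ suffices for prediction. Together these results reduce the bound of [1] to $(n/\epsilon)^{O(K^{1/3})}$, which is the best bound we can extract from the literature. Better bounds are known for distributions of small support, due to Wigderson and Yehudayoff [16], Lovett and Zhang [11], and De, Saks and Tang [5]. They do not apply directly, because a PFSA can have exponentially large support, but we use [5] as a tool. In statistics, Collet, Galves and Leonardi [3], Garcia and Moreira [8] and Dumont [7] studied recovery of the context tree of a fixed chain from noisy observations.

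Section 2 sets up the problem and reduces it to estimating string probabilities. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 treats a channel that is known only approximately.

## 2 Suffix automata and string probabilities

### 2.1 What is to be learned?

A probabilistic finite automaton over an alphabet $\Sigma$, $|\Sigma|\ge2$, draws its first state from a distribution $\pi$. In state $q$ it emits the symbol $a$ with probability $\gamma(q,a)$ and moves to the state $\tau(q,a)$.

**Definition 2.1** *The automaton is an $\ell$-PFSA if its states are labeled by a suffix-free set of words of length at most $\ell$, in such a way that the label of $\tau(q,a)$ is always a suffix of $qa$.*

The target $M$ is an $\ell$-PFSA with at most $n$ states, $n\ge2$. As in [13], it starts in a stationary distribution. We assume nothing about its mixing time. Every long word ends in a label, so the labels are the leaves of a full tree and are shorter than $n$. We therefore take $\ell\le n$ throughout. Write $p_s=\mu_M(s)$ for the probability that the output begins with $s$.

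**Definition 2.2** *A hypothesis $H$ is $\epsilon$-good for $M$ if, for every $T\geq1$,*
$$\sum_{s\in\Sigma^T}\mu_M(s)\log\frac{\mu_M(s)}{\mu_H(s)}<T\epsilon .$$

The learner receives independent outputs of length $\ell+1$, each corrupted by the channel. It must find an $\epsilon$-good hypothesis with probability at least $1-\delta$, where $0<\epsilon\le1$ and $0<\delta\le1/2$. Our learners output probabilistic finite automata of size polynomial in $n/\epsilon$. Our lower bound allows arbitrary hypotheses.

### 2.2 Separating words

For a random string $X$ and an interval $I$ of positions, let $X_{<I}$, $X_I$ and $X_{>I}$ be the parts of $X$ before, on and after $I$.

**Definition 2.3** *A word $x$ separates at $I$ if $\mathbb P\{X_I=x\}=0$, or if $X_{<I}$ and $X_{>I}$ are independent given $X_I=x$.*

For a stationary process we apply this definition to the two-sided extension, so that the location of $I$ does not matter.

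**Lemma 2.1** *(a) For a PFSA with at most $n$ states and any initial distribution, at most $n$ words fail to separate at any given interval.*

*(b) Suppose that at most $V$ words fail to separate for a stationary process, and that all of them are shorter than $\ell$. Then the process is generated by a stationary $\ell$-PFSA with at most $1+V|\Sigma|$ states.*

(Proof in Appendix.)

### 2.3 From string probabilities to a hypothesis

Put $L=1+\min\{\ell,\lceil 2\log n/\epsilon\rceil\}$. Then $L\le n+1$ and $L\le 2K\log n$. The next lemma combines the method of [13] with the short-window argument of [14].

**Lemma 2.2** *There is an $\alpha=(\epsilon/n)^{O(1)}$ with the following property. Given access to numbers $\hat p_s$ such that $|\hat p_s-p_s|\le\alpha$ for all $|s|\le L$, one can construct an $\epsilon$-good hypothesis in time polynomial in $n/\epsilon$.*

(Proof in Appendix.)

**Notation — summary**

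- $n$, $\ell$: bounds on the number of states and the memory length, $\ell\le n$
- $K=4+\min\{\ell/\log n,1/\epsilon\}$, with $\log$ in base 2
- $L$, $\alpha$: the window length and the accuracy in Lemma 2.2
- $\mathrm I\{\cdot\}$: the indicator of an event
- implied constants depend at most on the alphabet and the channel

## 3 Learning PFSA through a known channel

### 3.1 Noise model

The channel changes each symbol independently according to an invertible stochastic matrix $\mathbf N$. Let $\mathbf N_k$ be its $k$-th Kronecker power, and let $\zeta\geq1$ be the largest absolute row sum of $\mathbf N^{-1}$. The constants in this section depend only on $\zeta$ and $|\Sigma|$.

We treat signed measures $\rho$ on $\Sigma^k$ as row vectors and functions $\phi$ as column vectors, and define
$$\|\rho\|_*=\|\rho\mathbf N_k\|_1,\qquad \operatorname{cost}(\phi)=\|\mathbf N_k^{-1}\phi\|_\infty .$$
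Thus the clean expectation of $\phi$ has an unbiased estimate from one noisy string, bounded by $\operatorname{cost}(\phi)$. We have
$$|\rho\phi|\le\|\rho\|_*\operatorname{cost}(\phi),\qquad \|\rho\|_*\le\|\rho\|_1,\qquad \|\phi\|_\infty\le \operatorname{cost}(\phi)\le\zeta^k\|\phi\|_\infty . \tag{2}$$
Both new norms are multiplicative for products over disjoint sets of positions. Adding positions that $\phi$ ignores does not change its cost.

For the efficient algorithm we need a second measure of complexity. A *pattern* of degree $d$ is the indicator that $d$ specified positions hold specified symbols. A function has *degree* at most $d$ and *weight* at most $A$ if it is a linear combination of patterns of degree at most $d$ whose coefficients have absolute sum at most $A$.

### 3.2 Inverting the noise on the output of a PFSA

The indicator of a long word has exponential cost. It becomes cheap if it only has to be correct on a small set.

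**Lemma 3.1** *Let $W\subseteq\Sigma^g$ with $g\le L$ and $|W|\le n$, and let $w\in W$. There is a function $r_w$ on $\Sigma^g$ that equals 1 at $w$ and 0 on the rest of $W$. It can be chosen to have*

*(a) cost $n^{O(1)}$, or alternatively*

*(b) degree at most $\log n$ and weight $n^{O(\log K)}$.*

(Proof in Appendix.) Part (a) follows from [5]. Part (b) is a halving argument of the kind used in [11, 16].

The next lemma is the main step. It replaces any function by a cheap one with the same conditional expectation.

**Lemma 3.2** *Let $X$ consist of the first $L$ symbols of a PFSA with at most $n$ states and any initial distribution. For every interval $I$ and every $f:\Sigma^I\to[-1,1]$, there is a function $\phi$ on $\Sigma^I$ such that*
$$\mathbb E[f(X_I)-\phi(X_I)\mid X_{<I}]=0 .$$
*It can be chosen to have*

*(a) cost at most $\Lambda=n^{O(\log K)}$, or alternatively*

*(b) degree at most $d=O(\log n\log K)$ and weight at most $\Lambda'=n^{O(\log^2K)}$.*

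*The same holds with $X_{>I}$ in place of $X_{<I}$.*

PROOF. Say that such a $\phi$ *replaces* $f$. If $|I|\le\lceil\log n\rceil$, take $\phi=f$. Its cost and weight are $n^{O(1)}$.

Otherwise split $I$ into a left half $I_1$ and a right half $I_2$. Let $W$ be the set of words that fail to separate at $I_1$, and take the functions $r_w$ of Lemma 3.1. Let $R$ bound their cost in case (a) and their weight in case (b). The function
$$F(x_1,x_2)=f(x_1,x_2)-\sum_{w\in W}r_w(x_1)f(w,x_2)$$
is bounded by $1+nR$ and vanishes when $x_1\in W$. Every other $x_1$ separates. Hence
$$\mathbb E[F(X_I)\mid X_{<I_2}]=f_1(X_{I_1})$$
for a function $f_1$ bounded by $1+nR$.

By induction, choose $\phi_1$ on $I_1$ replacing $f_1$, and choose $\phi_w$ on $I_2$ replacing $f(w,\cdot)$. Put
$$\phi(x_1,x_2)=\phi_1(x_1)+\sum_{w\in W}r_w(x_1)\phi_w(x_2).$$
Then $\mathbb E[f-\phi\mid X_{<I_2}]=(f_1-\phi_1)(X_{I_1})$, and this has conditional mean zero given $X_{<I}$.

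Each halving multiplies the bound on the cost, or on the weight, by at most $1+2nR$. In case (b) it adds at most $\log n$ to the degree. There are $O(\log K)$ halvings. The last assertion holds because Definition 2.3 is symmetric under reversal. ∎

Fix a word $s$ of length $k\le L$, and let $\chi_i=\mathrm I\{x_1\cdots x_{i-1}=s_1\cdots s_{i-1}\}$. Given functions $\phi_i$ of the positions $i,\dots,k$, with $\phi_{k+1}=1$, put
$$\Delta_i=\phi_i-\mathrm I\{x_i=s_i\}\,\phi_{i+1}.$$
Since $\chi_i\Delta_i=\chi_i\phi_i-\chi_{i+1}\phi_{i+1}$, we have
$$\chi_{k+1}=\phi_1-\sum_{i=1}^k\chi_i\Delta_i . \tag{3}$$
If each $\phi_i$ replaces $\mathrm I\{x_i\cdots x_k=s_i\cdots s_k\}$, then
$$\mathbb E[\Delta_i\mid X_1,\dots,X_{i-1}]=0 . \tag{4}$$

**Theorem 3.1** *Let $P$ and $P'$ be the laws of the first $L$ symbols of two PFSA with at most $n$ states. The probabilities they assign to any prefix $s$ differ by at most $3L\zeta\Lambda^2\|P-P'\|_*$.*

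PROOF. Choose the $\phi_i$ by Lemma 3.2(a) for $P$, so that (4) holds under $P$. By the reversed form of the lemma for $P'$, choose functions $\psi_i$ of the positions $1,\dots,i-1$, of cost at most $\Lambda$, such that
$$\mathbb E_{P'}[\chi_i-\psi_i\mid X_i,\dots,X_L]=0 .$$
Let $\Phi=\phi_1-\sum_i\psi_i\Delta_i$. By (4), its expectation under $P$ is the $P$-probability of $s$. By (3), its expectation under $P'$ is the $P'$-probability of $s$. Its cost is at most $\Lambda+L(1+\zeta)\Lambda^2$, so (2) gives the result. ∎

### 3.3 Sample size

**Theorem 3.2** *For every known invertible channel, an $\epsilon$-good hypothesis can be found with probability at least $1-\delta$ from*
$$N=n^{O(\log K)}\,\epsilon^{-O(1)}\log(1/\delta)$$
*noisy strings.*

PROOF. Put $\eta=\alpha/(12L\zeta\Lambda^2)$. List the transition functions of all PFSA with at most $n$ states. Combine them with all initial and next symbol distributions on a grid of spacing $\Theta(\eta/(nL))$. For a suitably fine grid, this gives a class $\mathcal C$ of laws on $\Sigma^L$ with $\log|\mathcal C|=O(n\log(n/\eta))$, one of which is within $\eta$ of the target law $P$ in $L_1$.

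We use the minimum distance estimate [6, Chapters 6 and 7]. Given a finite class $\mathcal C$ and $O(\eta^{-2}\log(|\mathcal C|/\delta))$ samples from any distribution, it selects a member whose $L_1$ distance from that distribution is at most $\eta$ plus three times the smallest such distance, with probability at least $1-\delta$.

Applied to the noisy versions of our laws, it returns $P'\in\mathcal C$ with $\|P-P'\|_*\le4\eta$. By Theorem 3.1, the prefix probabilities of $P'$ are accurate within $\alpha$. Now apply Lemma 2.2. ∎

### 3.4 Algorithm and running time

Linear programming can replace the search through $\mathcal C$. Representing future events by a fixed family of tests is familiar from algorithms for hidden Markov models [9, 10]. Here Lemma 3.2 supplies the required conditioning, so it need not be assumed.

Put $\eta=\alpha/(5L\Lambda'^2)$. The algorithm is as follows.

(I) Estimate the clean expectation of every pattern of degree at most $2d+1$ on $L$ positions within $\eta$. For a given linear combination of patterns, let $\hat{\mathbb E}$ denote the same combination of the estimates.

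(II) Run the construction of Lemma 2.2. When it asks for $\hat p_s$, where $|s|=k$, do the following.

(II.a) Find coefficients for functions $\phi_1,\dots,\phi_k$, where $\phi_i$ uses the positions $i,\dots,k$ and has degree at most $d$ and weight at most $\Lambda'$. Require that
$$|\hat{\mathbb E}[c\,\Delta_i]|\le2\Lambda'\eta$$
for every $i$ and every pattern $c$ of degree at most $d$ on the positions $1,\dots,i-1$.

(II.b) Return $\hat p_s=\hat{\mathbb E}[\phi_1]$.

**Theorem 3.3** *With probability at least $1-\delta$, the algorithm outputs an $\epsilon$-good hypothesis. Its sample size and running time are $n^{O(\log^2K)}\epsilon^{-O(1)}\log(1/\delta)$.*

PROOF. The number of patterns in Step (I) is at most
$$\sum_{i\le2d+1}\binom Li|\Sigma|^i\le(K|\Sigma|)^{2d+1}(1+1/K)^L=n^{O(\log^2K)} .$$
Each has cost at most $\zeta^{2d+1}$. Hoeffding's inequality therefore gives all the estimates within the stated resources. Step (II.a) is a linear program of size $n^{O(\log^2K)}$, and it is feasible by Lemma 3.2(b) and (4).

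Any solution satisfies $|\mathbb E[c\Delta_i]|\le4\Lambda'\eta$. By the reversed form of Lemma 3.2(b), $\mathbb E[\chi_i\Delta_i]=\mathbb E[\psi_i\Delta_i]$ for some $\psi_i$ of degree at most $d$ and weight at most $\Lambda'$. Hence $|\mathbb E[\chi_i\Delta_i]|\le4\Lambda'^2\eta$. Equation (3) now gives
$$|\hat p_s-p_s|\le\Lambda'\eta+4L\Lambda'^2\eta\le\alpha .\qquad∎$$

## 4 How large must the sample be?

### 4.1 The lower bound

In this section we assume only that the channel has two input symbols, called 0 and 1, such that every output that can arise from 1 can also arise from 0. This holds for the symmetric channel over any alphabet at any noise rate in $(0,1)$.

**Theorem 4.1** *There are constants $c,K_0>0$, depending only on the channel, such that the following holds whenever $K\ge K_0$. Any learner that finds an $\epsilon$-good hypothesis with probability at least $1/2$, for every stationary $\ell$-PFSA with at most $n$ states, needs at least*
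$$n^{c\log K/\log\log K}$$
*noisy strings.*

It follows from the existence of many automata that differ greatly before the channel and hardly at all after it.

**Theorem 4.2** *Let $m\le t$ be powers of two, with $m$ larger than a constant depending on the channel. There are a length $T\le t\,m^{O(m)}$ and stationary $T$-PFSA $M_\theta$, $\theta\in\{0,1\}^t$, each with $m^{O(t)}$ states, such that:*

1. *There are pairwise disjoint sets $A_\theta\subseteq\Sigma^T$ with $\mu_{M_\theta}(A_\theta)\ge3/4$.*
2. *For every $k$, the noisy laws of the first $k$ symbols of any two of the automata are within $k\,m^{-mt/6}$ in $L_1$.*

PROOF OF THEOREM 4.1. Choose $c_0\ge1$ so that Theorem 4.2 gives $T\le tm^{c_0m}$ and at most $m^{c_0t}$ states. Let $m$ be the largest power of two with $4m^{c_0m}\le K-4$. Let $t$ be the largest power of two with $m^{c_0t}\le n$. Then $m=\Omega(\log K/\log\log K)$. Since $K-4\le n$, we have $m\le t\le\log n$. Consequently $T\le\ell$ and $T\epsilon\le t/4$.

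If $H$ is $\epsilon$-good for $M_\theta$, the data processing inequality gives
$$\frac t4>\frac34\log\frac1{\mu_H(A_\theta)}-1 ,$$
so $\mu_H(A_\theta)\ge2^{-t/2}$. One hypothesis is therefore good for at most $2^{t/2}$ of the $2^t$ targets.

Replace the sample of $N$ strings by a sample from one fixed target. This changes each success probability by at most $N(\ell+1)m^{-mt/6}$. Averaging over $\theta$, we get
$$\tfrac12\le2^{-t/2}+N(\ell+1)m^{-mt/6}.$$
Since $m^{2c_0t}>n$, it follows that $N\ge n^{m/(12c_0)}/(4(n+1))$. This proves the theorem if $K_0$ is large enough. ∎

The rest of the section proves Theorem 4.2. A suffix automaton can remember a value only by writing it into its output. We write $\theta$ with few ones, and cancel what remains visible after the channel by a correction of very small total weight. The correction has many ones, so it must record its own state as it goes. It does so by the same device at a smaller scale. Each of $m$ scales reduces the visible remainder by a factor $m^{\Omega(t)}$, while $O(t)$ consecutive ones always reveal the state. We work with signed weights and remove the signs at the end.

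Throughout, $m$ is sufficiently large, $t\ge m$, and $C$ denotes an absolute constant.

### 4.2 Signed programs

A *program* is a finite acyclic graph with a source and some sinks. Each edge has a real weight and emits one bit or nothing. A vertex is a pair (position, state), where the position is the number of bits emitted so far. All sinks have the same position. A *run* is a path from the source to a sink, and its weight is the product of its edge weights.

The *value* of a program is the signed measure that gives each word the total weight of the runs emitting it. The *mass* is the sum of the absolute weights of all runs. We use the same symbol for a program and its value.

Products of measures on disjoint sets of positions are product measures. The measure $1$ is the unit mass at the all-zero word, and positions that are not mentioned hold zeros. Distances are measured in $\|\cdot\|_*$.

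**Composition rule.** Suppose that programs on disjoint sets of positions are run in succession, each possibly depending on the earlier runs. Suppose that the $i$-th always has mass at most $A_i$, where $A_i\geq1$, and value within $\eta_i$ of a fixed distribution $\beta_i$. Then the whole has mass at most $\prod_iA_i$, and its value is within $(\prod_iA_i)\sum_i\eta_i$ of $\prod_i\beta_i$. To see this, replace the programs by the $\beta_i$ one at a time, starting with the last.

We need interpolation at the squares, an idea taken from the dual polynomials of Špalek [15] and of Bun and Thaler [2].

**Lemma 4.1** *For every $k\ge1$ and real $y$, there are $c_0,\dots,c_k$ such that $\sum_ic_if(i^2)=f(y)$ for all polynomials $f$ of degree at most $k$, and*
$$\sum_{i\ge1}|c_i|\le4|y|e^{\pi\sqrt{|y|}},\qquad\sum_{i\ge0}|c_i|\le e^{8\sqrt{|y|}} .$$

A *site* is a set of $m^{30}$ positions. On a site, let $U_j$ be the uniform distribution on words with $j$ ones. Put $z=U_1$ and $u=z-1$.

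**Lemma 4.2** *There is a constant $\kappa$, depending on the channel, such that $\|u\|_*\le\kappa m^{-15}$. Moreover $u=u'+u''$, where $u'$ and $u''$ are linear combinations of $U_0,\dots,U_{m^4}$, and*
$$\|u'\|_1\le1/m,\qquad\|u''\|_1\le3,\qquad\|u''\|_*\le m^{-m}.$$

(Proofs in Appendix.) A program can produce a combination of the $U_j$ by choosing $j$ and counting the ones still to be emitted. Its mass then equals the $L_1$ norm of the combination.

A multilinear polynomial in the measures $z$ of different sites is a signed measure. Write $F\equiv F'$ if, after the substitution $z=1+u$ at every site, $F-F'$ has no monomial of degree less than $2t$.

### 4.3 Layout of the positions

Let $\mathbb F$ be the field with $m^{13}t$ elements. It has characteristic two.

A *segment* consists of $m^{13}$ *columns*. Each column has $4t$ *signal cells* followed by $|\mathbb F|$ *ordinary cells*, the latter indexed by the elements of $\mathbb F$. Each cell consists of $G$ sites in succession, where $G=m^{O(1)}$ is fixed below. The positions in these sites are the segment's *own* positions. Number the column boundaries $0,\dots,m^{13}$, and fix an injection $a\mapsto\langle a\rangle$ of these numbers into $\mathbb F$.

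A segment of level 0 has no other positions. Into a segment of level $j\ge1$ we insert segments of level $j-1$, its *children*. There is an *inner* child after every $t$ own positions, and in addition an *outer* child at each end of each column. A segment thus has $m^{O(1)}t$ own positions and $m^{O(1)}$ children.

The whole word is one segment of level $m$, the *root*. Its length is $t\,m^{O(m)}$. A child holds only zeros unless its parent *activates* it.

The states of all our programs will lie in a set $\mathcal S$ of size at most $m^{c_1t}$, where $c_1$ is an absolute integer independent of $G$. We verify this in Section 4.5. Put $G=m^{2c_1+27}$. For each $h\in\mathcal S$, select one site in each cell of a segment, its *$h$-site*, so that

$$\text{two different states select the same site in fewer than }t\text{ cells.} \tag{5}$$

There are at most $2m^{26}t$ cells. A random selection therefore violates (5) with probability at most $|\mathcal S|^2(6m^{26}/G)^t<1$, so a suitable selection exists.

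### 4.4 Three building blocks

A *piece* is a set of consecutive columns of a segment.

**Signals.** Given a state $v$ and a piece, let $z_c$ refer to the $v$-site of the $c$-th signal cell in the first column. Define
$$\xi_v=\sum_{A\subseteq\{1,\dots,4t\},\ |A|<2t}\ \prod_{c\in A}(1-z_c)\prod_{c\notin A}z_c .$$
The sum over all $A$ would equal 1, so $\xi_v\equiv1$. As a program that chooses $1$, $-z_c$ or $z_c$ in each cell, $\xi_v$ has mass at most $81^t$. Every run emits more than $2t$ ones, all in different cells.

**Checksums.** Suppose we are given a state $h$, a number $p\le1/4$, and a piece with $\lambda/p$ ordinary cells, where $20t\le\lambda<40t$. Using the $h$-sites of these cells, put
$$\beta=\prod_c(1-p+pz_c).$$
The *checksum* of a set of occupied cells is the sum of their indices in $\mathbb F$. For $s\in\mathbb F$, let $\beta_s$ be $|\mathbb F|$ times the restriction of $\beta$ to the sets that have checksum $s$ and size between $t$ and $200t$. It is a program with positive weights that keeps a count and a partial checksum.

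**Lemma 4.3** *There is a program $\omega_s$ on the same sites such that $\beta\equiv\beta_s+\omega_s$. It has mass at most $e^{-6t}$, uses fewer than $2t$ factors $z_c$ in each run, and needs $t^{O(1)}$ states.*

(Proof in Appendix.) Comparing constant terms shows that $\beta_s$ has mass at most $1+e^{-6t}$. Also, $\xi_v\omega_s$ has mass at most $81^te^{-6t}\le e^{-t}$, and $\beta\equiv\beta_s+\xi_v\omega_s$.

**Repairs.** Let $\rho$ be a program on a piece that works by placing factors $z$ on sites. Suppose that
$$\rho\equiv0,\qquad\sum_{\text{runs}}|\text{weight}|\cdot13^{\,\text{number of factors }z}\le C^t. \tag{6}$$
At level $j\ge1$, the *repair* of $\rho$ is the following program.

- It replaces each factor $z$ by a choice among $1$, $u'$ and $u''$.
- It retains only the runs that have at least $2t$ factors $u'$ or $u''$, of which fewer than $t$ are $u''$.
- It activates the first and the last outer child of the piece in *loud* mode.
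- On reaching an inner child, it activates that child in *quiet* mode if it has emitted at least $t$ own ones since the previous activation.

### 4.5 The programs

Let $h$ be the state of the entire program on entering a segment. An active segment runs in one of three modes. Each listed alternative is chosen with weight 1, and repairs are omitted at level 0.

**Loud mode.** The whole segment is one piece. Run either $\xi_h$ or the repair of $1-\xi_h$.

**Quiet mode.** Take the coefficients of Lemma 4.1 for $k=mt$ and $y=-t^2/m^{10}$. Choose $i\in\{0,\dots,mt\}$ with weight $c_i$, and put
$$p_i=20m^{-25}(1-i^2/y)\le40m^{-13}.$$
There are $m^{26}t$ ordinary cells, and $p_im^{26}t/(20t)$ lies between $m$ and $m+m^{13}$. We can therefore divide the segment into equal pieces with $20t\le\lambda<40t$ at density $p_i$. The number of pieces is a power of two between $m$ and $m^{13}$.

Process the pieces from left to right. Consider the piece between the boundaries $a$ and $a'$. Let $v$ be the state at its beginning, and let $\varsigma$ be the sign of the weight of the entire run so far. Put
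$$s=\iota(i,\varsigma)\,(\langle a'\rangle-\langle a\rangle), \tag{7}$$
where $\iota$ is a fixed injection of the pairs $(i,\varsigma)$ into $\mathbb F$. Run one of the following:

- $\beta_s$, in which case the piece is *regular*;
- $\xi_v\omega_s$, in which case the piece is *signalled*;
- the repair of $\beta-\beta_s-\xi_v\omega_s$.

**Root mode.** Fix a binary $t\times16t$ matrix $\mathbf B$ in which every nonempty sum of rows has at least $2t$ ones. A random matrix fails with probability at most $2^t(8e)^{2t}2^{-16t}<1$. Fix one site in each of $16t$ ordinary cells of the root.

Let $\bar\nu$ occupy a uniformly random subset $x$ of these sites. Let $\nu_\theta$ do the same conditionally on $\mathbf Bx=\theta$. Any set of fewer than $2t$ coordinates of $x$ remains uniform under this conditioning, so $\nu_\theta\equiv\bar\nu$. The program $\Pi_\theta$ treats the root as one piece and runs either $\nu_\theta$ or the repair of $\bar\nu-\nu_\theta$.

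Condition (6) holds for all three kinds of repair. Indeed, $\beta$ contributes $(1+12p)^{\lambda/p}\le e^{480t}$ to the sum. Every other summand has mass at most $81^t$ and at most $200t$ factors $z$ in each run.

**The states.** A state consists of the current sign and one record for each active segment containing the current position. The record of a segment does not change while one of its children is running.

A record stores the mode, the index $i$, and the signs on entering the segment and the current piece. It also stores the current alternative and its working data: a bounded number of counters, field elements and control bits. The working data are cleared between pieces. The states $h$ and $v$ can be recovered from these records, so they need not be stored separately.

Every counter is bounded by the number of cells, by $m^4$, or by $2t$. Thus a record takes $t^{O(1)}$ values, independently of $G$. The record of the root also stores $\theta$ and a partial value of $\mathbf Bx$. Since $t^m\le m^t$, the number of states is $2^{O(t)}t^{O(m)}\le m^{c_1t}$, as promised.

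### 4.6 The noise hides the state

**Lemma 4.4** *Every repair has mass at most $m^{-t/2}$, and $\|\Pi_\theta-\bar\nu\|_*\le m^{-mt/5}$ for every $\theta$.*

PROOF. We prove the mass bound by induction on the level, together with the bounds $82^t$ for a loud segment and $e^{t/m^4}$ for a quiet segment.

Consider a run of a repair with $r$ factors $u'$ or $u''$. It has at most $rm^4$ own ones, so it activates at most $rm^4/t$ quiet children. These multiply the mass by at most $e^r\le3^r$. More than $t$ of the factors are $u'$, and these supply a factor $m^{-t}$. Apart from this factor, each original $z$ contributes at most $1+3+9=13$. The mass of the repair is therefore at most
$$82^{2t}m^{-t}C^t\le m^{-t/2}. \tag{8}$$
A loud segment has mass at most $81^t+1\le82^t$. A quiet segment has mass at most
$$e^{8t/m^5}\big(1+e^{-6t}+e^{-t}+m^{-t/2}\big)^{m^{13}}\le e^{t/m^4}.$$
These two estimates also hold at level 0, so the induction is complete.

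Let $\eta_j$ be the largest distance from 1 of the value of a loud or quiet segment of level $j$, over all entry states. The mass bounds give $\eta_0\le83^t$.

Consider a repair of $\rho$ at level $j\ge1$, first with its children left empty. The discarded runs with fewer than $2t$ factors $u'$ or $u''$ sum to zero, because $\rho\equiv0$. The other discarded runs have at least $t$ factors $u''$, so their sum has norm at most $C^tm^{-mt}$.

Now restore the children. The repair's own choices do not depend on their runs. Fix these choices, apply the composition rule to the children, and sum as in (8). We find that the value of the repair differs from $\rho$ by at most
$$C^tm^{-mt}+m^{O(1)}m^{-t/2}\eta_{j-1}. \tag{9}$$

It follows that a loud segment is within (9) of 1, and that each piece of a quiet segment is within (9) of its $\beta$. By the composition rule, a quiet segment is within $e^tm^{13}$ times (9) of
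$$\sum_ic_i\prod_c(1+p_iu_c),$$
where the product runs over the $h$-sites of all its ordinary cells.

The density $p_i$ is a linear function of $i^2$ that vanishes at $y$. Hence the constant term of the last sum is 1, and its terms of degrees $1,\dots,mt$ cancel. The remaining terms have norm at most
$$e^t\sum_{r>mt}\binom{m^{26}t}{r}\big(40m^{-13}\cdot\kappa m^{-15}\big)^r\le e^t\sum_{r>mt}(120\kappa m^{-3})^r\le m^{-mt}.$$
Altogether,
$$\eta_j\le m^{-t/4}\eta_{j-1}+m^{-mt/2}.$$
By (9), the right-hand side for $j=m$ also bounds $\|\Pi_\theta-\bar\nu\|_*$. This distance is therefore at most $83^tm^{-mt/4}+2m^{-mt/2}\le m^{-mt/5}$. ∎

### 4.7 The clean output reveals the state

In the next lemma, runs of all the programs $\Pi_\theta$ are considered together.

**Lemma 4.5** *Let $I$ be an interval of positions.*

*(a) If $x$ has more than $1000t$ ones, then all runs that emit $x$ on $I$ pass through a common vertex whose position lies in $I$.*

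*(b) At most $m^{O(t)}$ words with at most $1000t$ ones are emitted on $I$.*

PROOF. Ones are called *consecutive* if only zeros lie between them. A *stretch* is a maximal sequence of consecutive ones at own positions of a single segment. A *signal* is the output of $\xi$ in a signalled piece or in the first alternative of loud mode. The copies of $\xi$ inside a repaired program $\rho$ do not count as signals.

The construction has three properties.

(i) The ones of a repair, including those of its descendants, begin and end with a complete signal. The same holds for a loud segment. This follows by induction on the level.

(ii) Every piece of a quiet segment contains at least $t$ ones. Thus the segment, with its descendants, contains at least $mt$ ones.

(iii) A stretch of a repair's own ones has length less than $2t$. It has length at least $t$ unless it is followed by the closing loud child. This follows from the activation rule, since every activated child emits a one.

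For (a), fix a run emitting $x$ on $I$. We identify a common vertex in two cases, and then show that one of them occurs.

*Case A: $I$ contains a complete signal and the one preceding it.* The signal consists of more than $2t$ consecutive ones in the signal cells of one column. By (iii), these ones come from a signal in every run that emits $x$. By (5), their sites determine the state at the left boundary of the column. This boundary lies in $I$.

*Case B: $I$ contains $400t+2$ consecutive ones in ordinary cells of one segment.* By (iii), in every run that emits $x$, these ones belong to regular or signalled pieces of a quiet segment. By (5), their sites determine its entry state $h$.

Divide these ones into two halves of $200t+1$. Neither half fits into one piece, so there is a piece boundary between the first and the last one of each half. The piece boundaries are the multiples of some power of two. Hence, among the column boundaries in each of the two ranges, the one whose number is divisible by the highest power of two is a piece boundary, whatever $i$ is.

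This identifies two piece boundaries $a<a'$ from $x$ alone. All ones between them are ordinary own ones, so all pieces between them are regular. Regular pieces do not change the sign. By (7), their checksums add up to
$$\iota(i,\varsigma)(\langle a'\rangle-\langle a\rangle).$$
This sum can be read from $x$, and it determines $i$ and $\varsigma$. Together with $h$, these determine the state at $a$.

*One of the cases occurs.* Remove the first and the last $4t+1$ ones of $x$, and call the remaining ones $Y$. If $Y$ meets a signal, Case A holds. Suppose it does not. By (i), every repair then contains all of $Y$ or none of it. The root runs a repair, since $\nu_\theta$ emits at most $16t$ ones.

Take the innermost repair that contains $Y$. Then $Y$ consists of own ones of this repair and ordinary own ones of its quiet children. If Case B fails, $Y$ contains fewer than $400t+2$ ones from each child. By (ii), it then contains no entire child. So it meets at most two children and at most one stretch of the repair. This gives $|Y|<802t+4$, whereas $|Y|>992t-2$. The contradiction proves (a).

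For (b), a stretch outside repair mode in its own segment consists of entire pieces. It has at least $t$ ones unless it is the whole output of $\nu_\theta$. By (i) and (iii), it follows that of any two successive stretches, at least one has $t$ or more ones. So any $1000t$ consecutive ones lie at own positions of $O(1)$ segments.

There are $m^{O(m)}$ choices for these segments. Together they have $m^{O(1)}t$ own positions, among which at most $1000t$ ones can be placed in $m^{O(t)}$ ways. Since $m\le t$, the bound follows. ∎

### 4.8 From programs to automata

PROOF OF THEOREM 4.2. Write $\Pi_\theta=\Pi_\theta^+-\Pi_\theta^-$, where the two nonnegative measures collect the runs of positive and of negative weight. Put
$$R_\theta=\Pi_\theta^++\sum_{\theta'\ne\theta}\Pi_{\theta'}^-=\Pi_\theta+\sum_{\theta'}\Pi^-_{\theta'} ,$$
and let $P_\theta$ be $R_\theta$ normalized to a distribution.

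We have $R_\theta\ge\nu_\theta$. By Lemma 4.4, the total measure of $R_\theta$ is at most $1+2^tm^{-t/2}\le4/3$. Thus $P_\theta$ gives probability at least $3/4$ to the support of $\nu_\theta$, and these supports are disjoint. Any two of the $R_\theta$ are within $2m^{-mt/5}$ of each other, and hence so are their total measures. Therefore
$$\|P_\theta-P_{\theta'}\|_*\le4m^{-mt/5}\le m^{-mt/6}. \tag{10}$$

The measure $R_\theta$ is obtained from the programs by taking absolute values of the edge weights and retaining certain sinks. This is possible because a state records the sign and the index of its program. If all runs emitting $x$ on $I$ pass through one vertex, then $R_\theta(yxy')$ factors as a function of $y$ times a function of $y'$. So Lemma 4.5 shows that at most $m^{O(t)}$ words fail to separate for $P_\theta$ at each interval.

It remains to obtain a stationary process. Cut a word drawn from $P_\theta$ into chunks of $t$ bits. Prefix each chunk with its number, written with a fixed length of $O(m\log m)$ bits. Insert a 0 after every bit, and put 110 in front. Call the result a *frame*. It has length $f=O(t+m\log m)$, and the word 11 occurs only at its beginning.

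The frames of one word form a *block*. Let $T$ be twice the length of a block, so that $T\le t\,m^{O(m)}$. Concatenate independent blocks and apply a uniformly random shift. The resulting process is stationary.

A word of positive probability and length at least $2f$ contains a whole frame, so it determines the shift. If such a word meets two blocks, it separates, because the blocks are independent. If it lies inside one block, it separates whenever its data bits separate for $P_\theta$. The total number of words that fail to separate is thus at most
$$2^{2f}+T^2m^{O(t)}=m^{O(t)},$$
and all of them are shorter than $T$. Lemma 2.1(b) gives the automaton $M_\theta$.

Let $A_\theta$ be the set of correctly framed words of length $T$ whose first complete block encodes a word in the support of $\nu_\theta$. These sets have the first required property. The second follows from (10), because for each shift, $k$ symbols meet at most $k$ independent blocks. ∎

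## 5 Learning with an estimated channel

Theorem 5.2 of [1] allows an error in the noise rate that is exponentially small in $\ell$. The factor $n^{O(\log K)}$ replaces the exponential factor here as well.

**Theorem 5.1** *Suppose that the learner uses an invertible stochastic matrix $\tilde{\mathbf N}$, each row of which is within $\epsilon_{\mathbf N}$ of the corresponding true row in $L_1$. Theorem 3.2 remains valid for a suitable $\epsilon_{\mathbf N}=n^{-O(\log K)}\epsilon^{O(1)}$, and Theorem 3.3 for a suitable $\epsilon_{\mathbf N}=n^{-O(\log^2K)}\epsilon^{O(1)}$. Here $\zeta$ is computed from $\tilde{\mathbf N}$.*

PROOF. On $L$ symbols, the two channels produce laws within $L\epsilon_{\mathbf N}$ of each other in $L_1$. In the proof of Theorem 3.2, this adds at most $4L\epsilon_{\mathbf N}$ to the bound on $\|P-P'\|_*$, with the norm defined by $\tilde{\mathbf N}$. In Step (I) of the algorithm, it adds a bias of at most $\zeta^{2d+1}L\epsilon_{\mathbf N}$ to each estimate. In both cases, halve the permitted sampling error and choose $\epsilon_{\mathbf N}$ so that the new term fits into the other half. ∎

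## 6 Conclusion

For a PFSA observed through a fixed invertible channel, we proved that

- the exponential factor in the sample size of [1] can be replaced by $n^{O(\log K)}$,
- learning is possible in time $n^{O(\log^2K)}\epsilon^{-O(1)}$, and
- for symmetric channels, among others, no learner can manage with $n^{o(\log K/\log\log K)}$ strings as $K$ grows.

Two gaps remain.

- Is the optimal exponent of the sample size of order $\log K$, of order $\log K/\log\log K$, or in between?
- Can the running time be reduced to $n^{O(\log K)}\epsilon^{-O(1)}$?

## Appendix — proofs of the remaining lemmas

PROOF OF LEMMA 2.1. (a) After emitting $x$ from state $q$, the automaton is in a state labeled by a suffix of $qx$. Suppose that $x$ is not a proper suffix of any label. Then this label is a suffix of $x$, and by suffix-freeness it does not depend on $q$. So $x$ determines the state and separates. At most $n$ words of a given length are proper suffixes of labels.

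(b) Let $W$ be the set of words that fail to separate. Any extension of a separating word separates, so $W$ is closed under taking contiguous subwords. Take as labels the words outside $W$ all of whose proper suffixes lie in $W$. These form a suffix-free set of at most $1+V|\Sigma|$ words of length at most $\ell$.

For a label $q$, the word $qa$ lies outside $W$, so it ends in exactly one label. This defines $\tau(q,a)$. Put $\pi(q)=p_q$ and $\gamma(q,a)=p_{qa}/p_q$, choosing $\gamma(q,\cdot)$ arbitrarily if $p_q=0$. Since the labels separate, the label in which the past of the process ends evolves exactly as the state of this automaton. ∎

PROOF OF LEMMA 2.2. Put $k=L-1$, $\gamma_0=c(\epsilon/n^2)^2$ and $\alpha=\gamma_0^2$, where $c$ is a small constant. Let $S$ consist of the words of length at most $k$ all of whose nonempty contiguous subwords have estimate at least $\gamma_0$. Every $s\in S$ has $p_s\ge\gamma_0/2$. Thus $|S|\le2L/\gamma_0$, and $S$ can be listed by extending words one symbol at a time.

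The state of the hypothesis is the longest suffix of its output that lies in $S$. Since $S$ is closed under prefixes, this state is determined by the previous state and the new symbol. In state $s$, the hypothesis emits $a$ with probability $H(a\mid s)$ proportional to $\hat p_{sa}+2\alpha$. This quantity lies between $p_{sa}+\alpha$ and $p_{sa}+3\alpha$. Hence
$$H(a\mid s)\ge\alpha/2,\qquad\frac{p(a\mid s)}{H(a\mid s)}\le1+6|\Sigma|\gamma_0 .$$

By the chain rule, it suffices to show that the expected logarithmic loss relative to the target is less than $\epsilon$ at each step. At step $i+1$, let $w$ consist of the last $\min\{i,k\}$ symbols. We split the loss into two parts.

The first part is the loss from predicting with $p(\cdot\mid w)$ instead of using the entire history. It is zero if $i\le k$ or $k=\ell$. In the remaining case, let $h_j$ be the entropy of $X_{j+1}$ given $X_1,\dots,X_j$, and let $h$ be the entropy of a symbol given the current state of the target. By stationarity, the $h_j$ are nonincreasing and at least $h$. The sum $\sum_{j=0}^k(h_j-h)$ is the mutual information between the initial state and the first $k+1$ symbols, so it is at most $\log n$. The loss is therefore
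$$h_k-h_i\le\frac{\log n}{k+1}\le\frac\epsilon2 .$$

The second part is the expected divergence of $p(\cdot\mid w)$ from $H(\cdot\mid s)$, where $s$ is the state of the hypothesis. If $s=w$ or $s$ separates, then $p(\cdot\mid w)=p(\cdot\mid s)$ and the divergence is $O(\gamma_0)$.

Otherwise $w$ ends in a word $as\notin S$, where $s$ does not separate. There are at most $nk|\Sigma|$ such words. Each has a subword with estimate below $\gamma_0$, so each has probability at most $2\gamma_0$. On this event the divergence is at most $\log(2/\alpha)$. The second part is thus $O(n^2\gamma_0\log(1/\gamma_0))$, which is less than $\epsilon/2$ for small $c$. ∎

PROOF OF LEMMA 3.1. (a) We use Theorem 1.1 of [5]. For each fixed flip probability below $1/2$, it estimates the probabilities of a distribution on $\{0,1\}^g$ with support size at most $n$ within $\eta$. It uses a number of noisy samples polynomial in $n$, $g$ and $1/\eta$, and succeeds with probability at least $2/3$.

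We first show that every signed measure $\rho$ on $W$ satisfies
$$\|\rho\|_1\le n^{O(1)}\|\rho\|_* . \tag{11}$$
Assume $\|\rho\|_1=1$, and choose $v$ with $|\rho(v)|\ge1/n$. The total measure $b$ of $\rho$ satisfies $|b|\le\|\rho\|_*$, so we may assume $|b|<1/(2n)$.

Let $\rho'$ be the image of $\rho$ under the map $x\mapsto(\mathrm I\{x_i\ne v_i\})_i$, with $b$ subtracted at the zero word. Then $\rho'$ has total measure zero and $L_1$ norm at most 2. It is therefore the difference of two distributions with support size at most $n$. Their probabilities at the zero word differ by at least $1/(2n)$. Since $g\le n+1$, the cited theorem distinguishes them with $n^{O(1)}$ samples at flip probability $(1-1/\zeta)/2$. So their noisy versions are at least $n^{-O(1)}$ apart in $L_1$.

This bit-flip channel can be simulated from our channel. Put $f_i(a)=2\,\mathrm I\{a\ne v_i\}-1$. Replace the noisy symbol $y_i$ by a bit that equals 1 with probability
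$$\tfrac12\big(1+(\mathbf N^{-1}f_i)(y_i)/\zeta\big).$$
Given $x_i$, this bit equals 1 with probability $(1+f_i(x_i)/\zeta)/2$, as required. Hence the two noisy versions are at most $\|\rho\|_*+|b|\le2\|\rho\|_*$ apart. This proves (11).

By (11), the functional $\rho\mathbf N_g\mapsto\rho(w)$ has norm $n^{O(1)}$ on a subspace of $L_1$. By the Hahn–Banach theorem, it is represented by a function $\psi$ with $\|\psi\|_\infty\le n^{O(1)}$. Take $r_w=\mathbf N_g\psi$.

(b) We show by induction on $g$ that if $|W|<2^{j+1}$, then every $f:W\to[-1,1]$ has an extension of degree at most $j$ and weight at most
$$A(g,j)=\sum_{i\le j}\binom gi(2|\Sigma|)^i .$$
If $g=0$ or $j=0$, a constant suffices.

Otherwise let $a$ be a most frequent first symbol in $W$. On the set of words obtained by deleting first symbols, put $f'(x)=f(ax)$ if $ax\in W$, and $f'(x)=0$ otherwise. Extend $f'$ by induction to a function $\phi'$.

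For $b\ne a$, the set $\{x:bx\in W\}$ has fewer than $2^j$ elements. On this set, extend $f(bx)-f'(x)$ to a function $\phi_b$ of degree at most $j-1$ and weight at most $2A(g-1,j-1)$. Then
$$\phi'+\sum_{b\ne a}\mathrm I\{x_1=b\}\phi_b$$
extends $f$. Its weight is at most $A(g-1,j)+2|\Sigma|A(g-1,j-1)=A(g,j)$.

For $j=\lfloor\log n\rfloor$, we have $A(g,j)\le(2|\Sigma|K)^j(1+1/K)^g=n^{O(\log K)}$. ∎

PROOF OF LEMMA 4.1. Take the Lagrange coefficients. For $i\ge1$, they satisfy
$$|c_i|\le\frac{|y|}{i^2}\prod_{\substack{1\le j\le k\\ j\ne i}}\frac{j^2}{|i^2-j^2|}\ \prod_{j\ge1}\Big(1+\frac{|y|}{j^2}\Big).$$
The first product equals $2(k!)^2/((k-i)!(k+i)!)$, which is at most 2. The second is at most $e^{\pi\sqrt{|y|}}$, by the product formula for $\sinh$. Summing over $i$ gives the first bound. The second bound follows from $\sum_ic_i=1$ and $1+8|y|\le e^{4\sqrt{|y|}}$. ∎

PROOF OF LEMMA 4.2. Put $b=m^{30}$ and
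$$\kappa^2=\sum_{y:\ \mathbf N_{0y}>0}\frac{(\mathbf N_{1y}-\mathbf N_{0y})^2}{\mathbf N_{0y}} .$$
For a set $A$ of positions, let $D_A$ be the product that has the signed measure $\delta_1-\delta_0$ at each position of $A$ and the point mass $\delta_0$ elsewhere. Let $S_r=\sum_{|A|=r}D_A$.

By the assumption on the channel, the noisy image of $D_A$ has a density with respect to the noisy image of the zero word. This density is a product of $|A|$ independent factors, each with mean zero and second moment $\kappa^2$. The densities for different sets $A$ are orthogonal. By the Cauchy–Schwarz inequality,
$$\|S_r\|_*\le\kappa^r\binom br^{1/2}\le(\kappa\sqrt b)^r .$$
Expanding each point mass gives
$$U_j=\sum_r\frac{j(j-1)\cdots(j-r+1)}{b(b-1)\cdots(b-r+1)}\,S_r .$$
In particular $u=S_1/b$, so $\|u\|_*\le\kappa m^{-15}$.

Apply Lemma 4.1 with $k=m$ and $y=m^{-2}$, and put
$$u'=\sum_{i\ge1}c_i(U_{m^2i^2}-1),\qquad u''=u-u'=U_1-\sum_{i\ge0}c_iU_{m^2i^2}.$$
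Then $\|u'\|_1\le8m^{-2}e^{\pi/m}\le1/m$, and so $\|u''\|_1\le3$.

The coefficient of $S_r$ in $U_j$ is a polynomial of degree $r$ in $j$. Hence the terms with $r\le m$ cancel in $u''$. For $j\le m^4$, this coefficient lies between 0 and $(m^4/b)^r$. Therefore
$$\|u''\|_*\le3\sum_{r>m}(\kappa m^{-11})^r\le m^{-m}.\qquad∎$$

PROOF OF LEMMA 4.3. The additive characters $\chi$ of $\mathbb F$ take the values $\pm1$. Write $\chi(c)$ for the value of $\chi$ at the index of the cell $c$. Let $\beta'$ be the restriction of $\beta$ to the sets $x$ that have checksum $s$ and size outside $[t,200t]$. Orthogonality of the characters gives
$$\beta-\beta_s=|\mathbb F|\,\beta'-\sum_{\chi\ne1}\chi(s)\prod_c\big(1-p+\chi(c)pz_c\big).$$
In the product, a factor equals $1+pu_c$ if $\chi(c)=1$, and $(1-2p)-pu_c$ if $\chi(c)=-1$. Each case occurs for exactly half of the cells, because the piece consists of whole columns.

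Let $\omega_s$ be the part of the right-hand side of degree less than $2t$ in the $u_c$. Its program first chooses a summand. For a product, it chooses the constant or the linear term of each factor. For $\beta'$, it chooses the set $x$ silently, one cell at a time, and chooses $1$ or $u_c$ for each $c\in x$. It retains only the runs with fewer than $2t$ factors $u_c$, and it realizes each $u_c$ as a choice between $z_c$ and $-1$. This requires only a character, a partial checksum and counters, so $t^{O(1)}$ states suffice.

A product of $r<2t$ factors $u_c$ has mass $2^r\le16^t2^{-r}$. We can therefore bound the mass by taking absolute values of all coefficients, substituting $1/2$ for each $u_c$, and multiplying by $16^t$. Before this last multiplication, each nontrivial character contributes
$$\big((1+p/2)(1-3p/2)\big)^{\lambda/(2p)}\le e^{-\lambda/2}\le e^{-10t}.$$
With $|x|$ binomial of mean $\lambda$, the contribution of $\beta'$ is at most
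$$\mathbb E\big[(3/2)^{|x|};\ |x|\notin[t,200t]\big]\le3^t\,\mathbb E2^{-|x|}+2^{-200t}\,\mathbb E3^{|x|}\le3^te^{-10t}+2^{-200t}e^{80t}.$$
The mass is thus at most $3|\mathbb F|\,48^te^{-10t}$. Since $|\mathbb F|\le t^{14}$ and $\ln48<3.9$, this is at most $e^{-6t}$. ∎
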